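# A Flatness Theorem for Semi-Continuous Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider bounded programs with $m$ linear constraints in which each variable lies in a union of two intervals. We prove that a fixed set of $m+\lceil 800m/\delta^2\rceil$ or fewer variables can cancel exactly the error made in rounding all the others, with each of its members moving by at most $\delta$ times the gap between its intervals.

Let $\Gamma$ be the sum of the $m$ largest ratios between the gap of a variable and its range in the LP relaxation. For the usual semi-continuous variables, whose lower interval is $\{0\}$, we deduce that if $\Gamma\le 1/118$, then the program is feasible and its convex hull contains a copy of the relaxation scaled by $1-118\Gamma$. This is best possible up to the constant, and it holds for any number of variables and any real coefficients. For two arbitrary intervals we obtain feasibility and an integrality gap bound at the price of a factor $O(\sqrt m)$. That factor can be replaced by a constant if and only if Bang's affine plank conjecture holds up to a constant.

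Keywords: semi-continuous variables, integrality gap, Shapley–Folkman lemma, discrepancy, plank problem, unit commitment problem

## 1 Introduction

Let $N=\{1,\dots,n\}$, let $A$ be a real $m\times n$ matrix with columns $A_j$, and let $0\le p_j\le l_j\le u_j<\infty$ for $j\in N$. Let $S$ be the set of $x\in\mathbb R^n$ that satisfy

$$b^-\le Ax\le b^+ \tag{1}$$

and

$$x_j\in D_j=[0,p_j]\cup[l_j,u_j]\quad\forall j\in N. \tag{2}$$

Entries of $b^-$ and $b^+$ may coincide or be infinite. We compare $P=\operatorname{conv}(S)$ with the LP relaxation

$$PR=\{x: x\text{ satisfies (1) and }0\le x\le u\}.$$

The *gap* of $x_j$ is $g_j=l_j-p_j$. The variable is *continuous* if $g_j=0$ and *semi-continuous* otherwise. A semi-continuous variable is *usual* if $p_j=0$.

De Farias and Zhao [8] studied $P$ for one knapsack inequality. They characterized when $P=PR$, derived lifted cover inequalities, and applied them to unit commitment. Angulo et al. [1] studied semi-continuous flows. We ask how much of $PR$ all valid inequalities together can remove when there are $m$ rows, and when they can remove all of it.

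Let $W_j=\max_{PR}x_j-\min_{PR}x_j$. The *relative gap* of $x_j$ is $\gamma_j=g_j/W_j$, or $0$ if $x_j$ is continuous. Our answer is in terms of

$$\Gamma=\max\Big\{\sum_{j\in J}\gamma_j: J\subseteq N,\ |J|\le m\Big\}.$$

When the semi-continuous variables are usual and $\Gamma\le1/118$, we show that $S\ne\emptyset$ and that no valid inequality cuts off more than a fraction $118\Gamma$ of the width of $PR$ in its direction. Consequently, if such a program is infeasible and $PR\neq\emptyset$, then $PR$ is flat along a coordinate: $W_j<118\,m\,l_j$ for some $j$.

A vertex of $PR$ violates at most $m$ of the constraints (2). This observation, in the form of the Shapley–Folkman lemma (Starr [15]), underlies the known duality gap bounds for separable problems. It does not produce a point of $S$, because rounding the $m$ variables breaks (1), and repairing (1) moves other variables into their gaps. Earlier bounds avoid the difficulty in various ways:

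- Aubin and Ekeland [2] perturb the right-hand side.
- Bertsekas et al. [6] use inequalities that survive the rounding.
- Udell and Boyd [16] allow nonconvexity only in the objective.
- Vujanic et al. [17] tighten the inequalities by $m$ times the largest contribution of a subsystem, which is impossible for equations.

For integer programs, Paat et al. [14] bound the number of integrality constraints that must be enforced in terms of the subdeterminants of the matrix.

Our main tool is a rounding theorem that leaves $Ax$ unchanged and needs no assumption on $A$. It selects a small *reserve* of variables before the point to be rounded is known. The proof combines three ideas from elsewhere:

- determinant maximization, as used for volumetric spanners (Hazan and Karnin [11], Bhaskara et al. [7]);
- digit-by-digit rounding (Lovász et al. [13]; see also Doerr and Srivastav [9]);
- the recent proof of the Komlós conjecture by Guo et al. [10], in the following form.

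**Proposition 1** *If $w_1,\dots,w_k\in\mathbb R^t$ have Euclidean norm at most $1$, then there are signs $\epsilon_i\in\{-1,1\}$ with $\|\sum_i\epsilon_iw_i\|_\infty\le 9\pi$.*

In Section 2 we give assumptions, an elementary bound, and lower bounds. In Section 3 we prove the rounding theorem. It yields an algorithm, exponential only in $m/\delta^2$, that meets (1) exactly and (2) within a tolerance $\delta g_j$. In Section 4 we prove the flatness theorem for usual variables and relate the general case to the affine plank problem. In Section 5 we apply the rounding theorem to unit commitment. In Section 6 we list open questions.

## 2 The Semi-Continuous Polytope

In this section we fix our assumptions and show what can be expected at best. Whenever relative gaps appear, we assume the following.

**Assumption 1** $PR\neq\emptyset$.

**Assumption 2** $W_j>0$ for every semi-continuous variable $x_j$.

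If Assumption 1 fails, then $S=\emptyset$. A variable with $W_j=0$ either can be eliminated or shows that $S=\emptyset$. A semi-continuous variable with $l_j=u_j$ becomes usual when it is replaced by $u_j-x_j$.

Let $x^{j+}$ and $x^{j-}$ be points of $PR$ that maximize and minimize $x_j$. We say that *the integrality gap is at most $\varepsilon$* if $S\ne\emptyset$ and

$$\max_{PR}cx-\max_{S}cx\le\varepsilon\Big(\max_{PR}cx-\min_{PR}cx\Big)\quad\forall c\in\mathbb R^n. \tag{3}$$

This holds whenever $(1-\varepsilon)PR+\varepsilon x^0\subseteq P$ for some $x^0\in PR$.

**Proposition 2** *If the semi-continuous variables are usual and $\varepsilon=\sum_{j\in N}\gamma_j\le1$, then the integrality gap is at most $\varepsilon$.*

**Proof** For $x\in PR$, let $x'=(1-\varepsilon)x+\sum_j\gamma_jx^{j+}$. Then $x'\in PR$, and $x'_j\ge\gamma_jW_j=l_j$ for every semi-continuous variable. So $x'\in S$. □

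Proposition 2 deteriorates as $n$ grows. Our aim is to replace its sum by $O(\Gamma)$. The next example shows that nothing smaller will do.

**Example 1** Let $m\ge2$ and $n=m-1$. Let $D_j=\{0\}\cup[l,2]$, and take the rows $x_j\ge\eta$ for $j\in N$ and $\sum_jx_j\le1$, where $\eta>0$ is small. Then $\Gamma=nl/(1-n\eta)$.

If $nl>1$, then $S=\emptyset$, so infeasibility occurs with $\Gamma$ arbitrarily close to $1$. If $nl\le1$ and $cx=-\sum_jx_j$, then (3) requires $\varepsilon\ge n(l-\eta)/(1-n\eta)$. The ratio of this quantity to $\Gamma$ tends to $1$ as $\eta\to0$. □

Beyond this threshold, feasibility is hard to decide.

**Proposition 3** *For each fixed $\alpha>0$, deciding whether $S\neq\emptyset$ is NP-hard for rational instances with usual variables and $\Gamma\le1+\alpha$.*

**Proof** Take a graph with $\nu$ vertices and an integer $k$ with $1\le k\le\nu$. Use one variable per vertex and $r\ge2$ additional variables, so that $n=\nu+r$. Put $\eta=1/(nr)$ and $D_j=\{0\}\cup[1/(k+r),1]$. The rows are $x_i+x_j\ge\eta$ for each edge $ij$, $x_j\ge\eta$ for each additional variable, and $\sum_jx_j\le1$. Then $S\ne\emptyset$ iff the graph has a vertex cover of size at most $k$.

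The point $(\eta,\dots,\eta)$ is in $PR$, and it stays there if any one coordinate is increased by $1-1/r$. Hence

$$\Gamma\le\frac{\nu+r}{(k+r)(1-1/r)},$$

which is at most $1+\alpha$ for some $r=O(\nu)$. □

## 3 Rounding

In this section we prove that small reserves exist and show how to use them in an algorithm. No assumption is made on the size of the gaps.

To keep the paper self-contained, we first prove Proposition 1. The argument is not ours. It is the splitting argument of Karingula and Lovett [12], which simplifies [10], written here for densities.

**Proof of Proposition 1** Consider Borel probability densities $f$ with bounded support on $\mathbb R^t\times\{0,1\}^r$, where $r\ge0$ is arbitrary. Vectors of $\mathbb R^t$ act by translating the first factor. Let $\mu(f)\in\mathbb R^{t+r}$ be the mean of $f$, and put

$$\Delta(f,w)=\tfrac12\int|f(y+3w)-f(y-3w)|\,dy.$$

We claim that if $\Delta(f,w_i)\le1/3$ for $i=1,\dots,k$, then for some signs

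$$\mu(f)+\sum_{i=1}^k\epsilon_iw_i\in\operatorname{conv}\{f>0\}. \tag{4}$$

This is clear for $k=0$. For $k\ge1$, write $w=w_k$ and define a density with one more binary coordinate by

$$h(y,0)=\tfrac12\max\{f(y+3w),f(y-3w)\},\qquad h(y,1)=\tfrac12\min\{f(y+3w),f(y-3w)\}.$$

Sorting two pairs of numbers does not increase their $\ell_1$ distance. So $\Delta(h,w_i)\le\Delta(f,w_i)$ for all $i$. Also, $\mu(h)=(\mu(f),\theta)$, where $\theta=(1-\Delta(f,w))/2\ge1/3$.

By induction, some $z=\mu(f)+\sum_{i<k}\epsilon_iw_i$ has the property that $(z,\theta)$ is a convex combination of points of $\{h>0\}$. In this combination, the points with last coordinate $1$ have total weight $\theta$. For a point $(y,1)$, both of $y\pm3w$ lie in $\{f>0\}$. For a point $(y,0)$, at least one of them does. Hence there is a number $a$ with $|a|\le1-\theta$ such that

$$z+sw\in\operatorname{conv}\{f>0\}\quad\forall s\in[3a-3\theta,\,3a+3\theta].$$

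If $a\ge0$, this interval contains $1$, since $3a-3\theta\le3-6\theta\le1\le3a+3\theta$. By symmetry, it contains $-1$ if $a<0$. This proves (4).

Now let $L=9\pi$. Let $\phi(y)=\prod_{i=1}^tL^{-1/2}\cos(\pi y_i/2L)$ on $[-L,L]^t$, and $\phi=0$ elsewhere. Then $\|\phi\|_2=1$ and $\|\partial_w\phi\|_2=\pi\|w\|_2/(2L)$. For $\|w\|_2\le1$, the Cauchy–Schwarz inequality gives

$$\Delta(\phi^2,w)\le\|\phi(\cdot+3w)-\phi(\cdot-3w)\|_2\le6\|\partial_w\phi\|_2\le\tfrac13.$$

Since $\mu(\phi^2)=0$, the proposition follows from (4). □

The next lemma selects the reserve. We state it for sets rather than columns, as Section 5 requires this.

**Lemma 1** *Let $G_1,\dots,G_n\subseteq\mathbb R^m$ be nonempty and compact, and let $t>m$ be an integer. There are a set $T\subseteq N$ with $|T|\le t$ and vectors $a_i\in G_i$, $i\in T$, such that every $z\in G_j$ with $j\notin T$ can be written as*

$$z=\sum_{i\in T}w_ia_i\quad\text{with}\quad\|w\|_2^2\le\frac m{t-m}. \tag{5}$$

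**Proof** If $n\le t$, take $T=N$. Otherwise fix $\eta>0$. Choose $T$ with $|T|=t$, and vectors $a_i\in G_i$, so as to maximize the determinant of

$$M=\eta I+\sum_{i\in T}a_ia_i^\top.$$

Write $\tau(y)=y^\top M^{-1}y$. Since $\sum_{i\in T}\tau(a_i)\le m$, some $i\in T$ has $\tau(a_i)\le m/t$. Let $j\notin T$ and $z\in G_j$. Exchanging $(i,a_i)$ for $(j,z)$ multiplies the determinant by

$$(1-\tau(a_i))(1+\tau(z))+(a_i^\top M^{-1}z)^2. \tag{6}$$

This factor is at most $1$, so $\tau(z)\le m/(t-m)$. By Cauchy–Schwarz,

$$(q^\top z)^2\le\frac m{t-m}\Big(\eta\|q\|_2^2+\sum_{i\in T}(q^\top a_i)^2\Big)\quad\forall q\in\mathbb R^m.$$

Let $\eta\to0$ along a sequence on which $T$ is constant and the $a_i$ converge. In the limit, the right-hand side is the square of the support function of the compact convex set $\{\sum_iw_ia_i:\|w\|_2^2\le m/(t-m)\}$. Therefore $z$ belongs to that set. □

**Theorem 1** *Let $G_1,\dots,G_n\subseteq\mathbb R^m$ be nonempty, compact, convex and symmetric about the origin, and let $\delta>0$. There is a set $T\subseteq N$ with*

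$$|T|\le m+\lceil 800m/\delta^2\rceil \tag{7}$$

*that has the following property.*

*For each $j\notin T$, let $y_{j1},\dots,y_{jk_j}\in\mathbb R^m$ have all their pairwise differences in $G_j$, and let $(\lambda_{j1},\dots,\lambda_{jk_j})$ be a probability vector. Then on some finite probability space there are indices $\kappa_j$, $j\notin T$, and vectors $Z_i\in\delta G_i$, $i\in T$, such that $\Pr(\kappa_j=k)=\lambda_{jk}$, $\mathbb EZ_i=0$, and in every outcome*

$$\sum_{j\notin T}y_{j\kappa_j}+\sum_{i\in T}Z_i=\sum_{j\notin T}\sum_k\lambda_{jk}y_{jk}. \tag{8}$$

**Proof** Apply Lemma 1 with $t$ equal to the right-hand side of (7). The vectors $w$ in (5) then satisfy

$$\|w\|_2^2\le\delta^2/800\le(\delta/9\pi)^2. \tag{9}$$

We construct $Z_i=s_ia_i$ with $s\in[-\delta,\delta]^T$, starting from $s=0$.

Suppose first that all $\lambda_{jk}$ are multiples of $2^{-r}$, where $r\ge1$. For each $j$, the number of indices $k$ for which $2^r\lambda_{jk}$ is odd is even. Divide these indices into pairs. For each pair $e=(j;k,k')$, let $w^e$ represent $y_{jk}-y_{jk'}$ as in (5). By (9) and Proposition 1, there are signs $\epsilon_e$ with $\|\sum_e\epsilon_ew^e\|_\infty\le\delta$.

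Draw one uniform sign $\sigma$. For every pair, add $\sigma\epsilon_e2^{-r}$ to $\lambda_{jk}$ and subtract the same amount from $\lambda_{jk'}$. Subtract $\sigma2^{-r}\sum_e\epsilon_ew^e$ from $s$. This step has four effects:

- each $\lambda_j$ remains a probability vector, and its entries become multiples of $2^{-(r-1)}$;
- the vector $\sum_{j,k}\lambda_{jk}y_{jk}+\sum_is_ia_i$ is unchanged;
- $\lambda$ and $s$ are unchanged in expectation;
- each $s_i$ changes by at most $2^{-r}\delta$.

Repeat the step with $r-1,\dots,1$ in place of $r$. At the end each $\lambda_j$ is a unit vector, which defines $\kappa_j$, and $\|s\|_\infty\le\delta$. This proves the theorem for dyadic data.

The conclusions persist if $s$ is replaced by its conditional expectation given $\kappa=(\kappa_j)$. A solution is then a distribution on the finite set of index vectors, together with a map from that set to $[-\delta,\delta]^T$. Such pairs form a compact set. For general $\lambda$, approximate it by dyadic probability vectors, take a limit of the solutions, and discard the outcomes of probability zero. □

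Take $G_j=\{sA_j:|s|\le g_j\}$. We call the resulting set $T$ a *$\delta$-reserve*. It depends only on $A$, the gaps, and $\delta$. Let $S^\delta$ be the set of points that satisfy (1), satisfy (2) for $j\notin T$, and have $\operatorname{dist}(x_j,D_j)\le\delta g_j$ for $j\in T$.

**Proposition 4** *Let $T$ be a $\delta$-reserve and let $x\in PR$.*

1. *If $x_j\in D_j$ for all $j\in T$, then $x\in\operatorname{conv}(S^\delta)$.*
2. *If $[x_j-\delta g_j,\,x_j+\delta g_j]\subseteq D_j$ for all $j\in T$, then $x\in P$.*

**Proof** Let $j\notin T$. If $x_j\in D_j$, let $X_j=x_j$. Otherwise let $X_j$ take the values $p_j$ and $l_j$ with mean $x_j$. Apply Theorem 1 to the possible values of $X_jA_j$.

For $i\in T$, write $Z_i=\zeta_iA_i$, with $\zeta_i=0$ if $A_i=0$. Then $|\zeta_i|\le\delta g_i$ and $\mathbb E\zeta_i=0$. Put $X_i=x_i+\zeta_i$. We have $\mathbb EX=x$, and (8) gives $AX=Ax$. Every outcome of $X$ lies in $S^\delta$ in case 1, and in $S$ in case 2. □

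By statement 1, it suffices to enforce (2) on the reserve, up to the tolerance $\delta g_j$. This can be made algorithmic.

**Proposition 5** *Suppose that the data, an objective $c$, and $\delta\in(0,1]$ are rational. In deterministic time $2^{O(m/\delta^2)}$ times a polynomial in the input size, one can either prove that $S=\emptyset$ or find a point $x$ with the following properties:*

1. *$x$ satisfies (1), and $cx\ge cx'$ for all $x'\in S$;*
2. *$x_j\in D_j$ for all but $O(m/\delta^2)$ indices;*
3. *$\operatorname{dist}(x_j,D_j)\le\delta g_j$ for the remaining indices, whose values may lie outside $[0,u_j]$.*

**Proof** Append $c$ to $A$ to obtain a matrix $\tilde A$ with $m'=m+1$ rows. Let $a_j=g_j\tilde A_j$ and $t=\lceil3200m'/\delta^2\rceil$. If $n\le t$, take $T=N$.

Otherwise, work in rational coordinates on the span of the $a_j$, and start from a spanning set $T$ of size $t$. Exchange one element as long as this multiplies $\det\sum_{i\in T}a_ia_i^\top$ by more than $1+m'/t$. The logarithm of this determinant is polynomially bounded in absolute value, so there are polynomially many exchanges. At termination, (6) gives

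$$(1-m'/t)(1+\tau(a_j))\le1+m'/t\quad\forall j\notin T.$$

Thus $\tau(a_j)\le4m'/t\le\delta^2/800$. Here $\tau(a_j)$ is the least value of $\|w\|_2^2$ among the representations $a_j=\sum_{i\in T}w_ia_i$. So (9) holds, and this is the only property of $T$ used in Theorem 1.

For each of the $2^{|T|}$ choices of one interval per variable of $T$, maximize $cx$ over the corresponding part of $PR$. If all these parts are empty, then $S=\emptyset$. Otherwise let $x^*$ be the best point found.

Fix the coordinates in $T$ and those with $x_j^*\in D_j$, and let each of the others range over $[p_j,l_j]$. Find a vertex $\hat x$ of the polytope cut out by $\tilde Ax=\tilde Ax^*$. At most $m'$ coordinates of $\hat x$ lie strictly inside their gaps.

By the proof of Proposition 4, applied to $\tilde A$ and $\hat x$, some rounding of these coordinates can be compensated by moving each $x_j$, $j\in T$, by at most $\delta g_j$. Testing all roundings takes at most $2^{m'}$ further linear programs. □

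## 4 Flatness

In this section we bound the integrality gap. By statement 2 of Proposition 4, we only have to place the reserve variables well inside their intervals. We use a $29$-reserve $T$. Since $29^2>800$, (7) gives

$$|T|\le2m\qquad\text{and}\qquad\sum_{j\in T}\gamma_j\le2\Gamma. \tag{10}$$

If $\Gamma=0$, then $S=PR$, so we assume $\Gamma>0$ in the proofs.

**Theorem 2** *Suppose that the semi-continuous variables are usual and that $\varepsilon=118\Gamma\le1$. Then there is a point $x^0\in PR$ such that*

$$(1-\varepsilon)PR+\varepsilon x^0\subseteq P\subseteq PR.$$

*In particular, $S\ne\emptyset$ and the integrality gap is at most $118\Gamma$.*

**Proof** Choose any $\bar x\in PR$, and define $x^0$ by

$$\varepsilon x^0=\sum_{j\in T}\gamma_j\,(30x^{j+}+29x^{j-})+\Big(\varepsilon-59\sum_{j\in T}\gamma_j\Big)\bar x.$$

By (10) the last coefficient is nonnegative, so $x^0\in PR$.

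Let $x\in(1-\varepsilon)PR+\varepsilon x^0$, and let $x_j$, $j\in T$, be semi-continuous. The point $x$ is a convex combination of points of $PR$ that gives weight at least $30\gamma_j$ to $x^{j+}$ and at least $29\gamma_j$ to $x^{j-}$. Since $\gamma_jW_j=g_j=l_j$,

$$30l_j\le x_j\le u_j-29l_j.$$

Hence $[x_j-29g_j,\,x_j+29g_j]\subseteq[l_j,u_j]$. For continuous variables the corresponding condition is trivial. Proposition 4 gives $x\in P$. □

By Example 1, the constant $118$ cannot be lowered below $1$ for any $m\ge2$.

Theorem 2 also has a consequence for instances with large gaps. By *probing* we mean the following polynomial-time procedure: while some unfixed usual variable has $\max_{PR}x_j<l_j$, fix it at $0$ and update $PR$.

**Proposition 6** *Suppose that the semi-continuous variables are usual. If probing ends with $PR=\emptyset$, then $S=\emptyset$. Otherwise, the program is feasible once each minimum level $l_j$ is replaced by $l_j/(236m)$.*

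**Proof** Probing removes no point of $S$, which proves the first statement.

Suppose that it ends with $PR\ne\emptyset$. Declare continuous the fixed variables and those with $\min_{PR}x_j\ge l_j/2$, since they satisfy their relaxed constraints throughout $PR$. Every other semi-continuous variable has $W_j\ge l_j/2$, so its new relative gap is at most $1/(118m)$. Now apply Theorem 2. □

**Example 1 (Continued)** With $l=1/2$, probing fixes nothing, but feasibility requires minimum levels of at most $1/(m-1)$. So the factor in Proposition 6 must grow linearly in $m$. □

We now allow $p_j>0$. The condition $p_j<x_j<l_j$ then describes a slab that can pass through the middle of $PR$, and moving toward $x^{j+}$ no longer ensures that we leave it.

A *plank* is a set $\{y:a\le q^\top y\le a'\}$ with $q\ne0$. Its *relative width* with respect to a convex body $K$ is

$$\frac{a'-a}{\max_Kq^\top y-\min_Kq^\top y}.$$

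Let $\beta(d)$ be the least number such that, whenever finitely many planks cover a convex body of dimension at most $d$, their relative widths sum to at least $1/\beta(d)$. Bang's affine plank conjecture [5] is that $\beta(d)=1$. Ball [4] proved that the sum is at least $1$ when the body is centrally symmetric. Bakaev and Yehudayoff [3] proved that $\beta(d)\le(1+\sqrt d)/2$.

**Theorem 3** *Let the $p_j$ be arbitrary.*

1. *If $\varepsilon=235\,\beta(2m)\,\Gamma\le1$, then the integrality gap is at most $\varepsilon$. In particular, this holds with $(1+\sqrt{2m})/2$ in place of $\beta(2m)$.*
2. *Let $K\subseteq PR$ be compact, convex and centrally symmetric, with no semi-continuous variable constant on $K$. Let $\Gamma_K$ be defined like $\Gamma$, with the ranges taken over $K$. If $\varepsilon=235\,\Gamma_K\le1$, then the integrality gap is at most $\varepsilon$.*

**Proof** We begin with statement 1. Let $x^*$ maximize $cx$ over $PR$, and let $C=(1-\varepsilon)x^*+\varepsilon PR$. For each semi-continuous variable $x_j$ with $j\in T$, consider the three planks

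$$x_j\in[0,\,29g_j],\qquad x_j\in[p_j-29g_j,\ l_j+29g_j],\qquad x_j\in[u_j-29g_j,\ u_j].$$

Their widths add up to $117g_j$, and the range of $x_j$ over $C$ is $\varepsilon W_j$.

Project $C$ onto these coordinates. The image has dimension at most $2m$. By (10), the relative widths of all the planks sum to at most $234\Gamma/\varepsilon<1/\beta(2m)$. So some $x\in C$ lies in none of them.

This point satisfies the hypothesis of statement 2 of Proposition 4, and therefore $x\in P$. Since $cx\ge(1-\varepsilon)cx^*+\varepsilon\min_{PR}cx$, inequality (3) follows.

For statement 2, take $C=(1-\varepsilon)x^*+\varepsilon K$. Its projection is centrally symmetric, so Ball's theorem applies in place of the definition of $\beta$. □

We do not prove that the factor $\beta(2m)$ can be removed from statement 1. The next proposition shows what removing it would require.

**Proposition 7** *The following are equivalent.*

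1. *There is a constant $\kappa$ such that, for all $m$ and $n$ and arbitrary $p_j$, $S\ne\emptyset$ whenever $\Gamma<1/\kappa$.*
2. *$\sup_d\beta(d)<\infty$.*

**Proof** Statement 2 implies statement 1 by Theorem 3.

Conversely, let a convex body $K$ be covered by the planks $a_i\le q_i^\top y\le a_i'$, $i=1,\dots,k$. Let $y_1,\dots,y_{2k}\in K$ include a maximizer and a minimizer of each $q_i^\top y$. Introduce continuous variables $\mu_1,\dots,\mu_{2k}\in[0,1]$ and the $k+1$ equations

$$\sum_r\mu_r=1,\qquad x_i=M+\sum_r(q_i^\top y_r)\mu_r\quad(i=1,\dots,k).$$

Let $x_i\in[0,\,M+a_i-\eta]\cup[M+a_i'+\eta,\,2M]$, where $M$ is large and $\eta>0$ is small.

Because the planks cover $K$, this program is infeasible, and so $\Gamma\ge1/\kappa$. The range of $x_i$ equals the range of $q_i^\top y$ over $K$. Thus $\Gamma$ tends to the sum of the relative widths as $\eta\to0$. It follows that $\beta(d)\le\kappa$ for all $d$. □

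## 5 Unit Commitment

Generating units have large relative gaps, so they will seldom meet the hypothesis of Theorem 2. Their schedules are also subject to minimum up and down times. In this section we apply Theorem 1 directly to entire schedules.

For $j\in N$, let $\mathcal X_j\subseteq\mathbb R^{n_j}$ be nonempty and compact, let $f_j$ be a bounded function on $\mathcal X_j$, and let $B_j$ be an $m\times n_j$ matrix. Consider

$$z^*=\inf\Big\{\sum_jf_j(x_j):\ b^-\le\sum_jB_jx_j\le b^+,\ x_j\in\mathcal X_j\ \forall j\in N\Big\}.$$

Put $C_j=\operatorname{conv}(\mathcal X_j)$. For $x\in C_j$, let $\hat f_j(x)$ be the infimum of the mean of $f_j$ over the finitely supported distributions on $\mathcal X_j$ with mean $x$.

**Assumption 3** There are $\delta>0$ and points $o_j$ such that $o_j+\delta(C_j-C_j)\subseteq\mathcal X_j$ for all $j\in N$.

**Proposition 8** *Under Assumption 3, there is a set $T$ that satisfies (7), does not depend on $b^\pm$ or on the costs, and has the following property. If $x_j\in C_j$ for $j\notin T$, and*

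$$b^-\le\sum_{j\notin T}B_jx_j+\sum_{j\in T}B_jo_j\le b^+,$$

*then the original problem is feasible and*

$$z^*\le\sum_{j\notin T}\hat f_j(x_j)+\sum_{j\in T}\sup_{\mathcal X_j}f_j.$$

**Proof** Apply Theorem 1 with $G_j=B_j(C_j-C_j)$. For $j\notin T$, take a finitely supported distribution on $\mathcal X_j$ with mean $x_j$ and expected cost at most $\hat f_j(x_j)+\eta$. Use the images of its points under $B_j$ as the $y_{jk}$.

For $i\in T$, write $Z_i=B_ie_i$ with $e_i\in\delta(C_i-C_i)$, and use the point $o_i+e_i\in\mathcal X_i$. By (8), every outcome is feasible. Some outcome costs no more than the expected cost. Let $\eta\to0$. □

**Example 2** In the model of [8], let $\mathcal X_j$ be the set of feasible output vectors of unit $j$ over all periods and scenarios. Let $f_j(x)$ be the least cost of producing $x$, including startup and no-load costs.

Suppose that the unit has output limits $q_j<Q_j$ and may stay on throughout the horizon. Then $[q_j,Q_j]^{n_j}\subseteq\mathcal X_j\subseteq[0,Q_j]^{n_j}$. Assumption 3 holds with $o_j$ at the middle of the operating range and

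$$\delta=\min_j\frac{Q_j-q_j}{2Q_j}.$$

So there is a fixed set of $O(m/\delta^2)$ units with the following property. Every solution of the convexified problem that keeps these units at mid-range can be converted into a true schedule, and the cost of all the other units does not increase beyond an arbitrarily small amount. Demand equations and any linear transmission constraints among the $m$ rows are preserved exactly. □

## 6 Further Research

For usual variables, the best constant in Theorem 2 lies between $1$ and $118$, and we do not know its value. For two arbitrary intervals our bound falls short of the lower bound of Example 1 by the factor $O(\beta(2m))$. By Proposition 7, closing this difference amounts to proving Bang's conjecture up to a constant.

We also do not know whether the dependence on $\delta$ in (7) is optimal. Finally, a reserve depends only on the matrix and the gaps, and one of size $O(m/\delta^2)$ can be computed in polynomial time. It would be worth testing whether giving its variables priority in branching and in cut generation helps in practice.
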